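# The Error Spectrum of LMMSE Field Reconstruction with Random Sensor Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional bandlimited field with a flat spectrum is sampled in white noise at independent, uniform, known positions, and is reconstructed by the linear minimum mean square error (LMMSE) filter. We ask how the error, averaged over the positions, is shared among the harmonics. The numbers of harmonics and of sensors tend to infinity with ratio $\beta$, and then the signal-to-noise ratio (SNR) tends to infinity. For $4/\pi-1<\beta<1$ we prove that the error collapses onto a spectral line at the centre of the band. The line changes character at $\beta=(2\ln 2)/\pi$. Below this ratio it is Gaussian, with an explicit variance proportional to $1/\ln \mathrm{SNR}$. From this ratio on, its width is $(\ln \mathrm{SNR})^{-\gamma+o(1)}$, with an explicit exponent $\gamma$ that decreases from $1/2$ to $0$.

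## I. Introduction

A sensor network delivers noisy samples of a physical field, taken at irregular positions, and a sink node must estimate the field from them. Nordio, Chiasserini and Viterbo [1] evaluated the mean square error (MSE) of linear filters for this task. They took a field with $N$ harmonics, placed $r$ sensors uniformly at random, and let $N,r\to\infty$ with $N/r\to\beta$.

The MSE does not tell which harmonics are poorly estimated. This matters in their model with jittered positions, where each harmonic is attenuated by a different factor. They handle that model through a trace factorization, assumed and checked numerically, which treats the error as white. Whiteness is plausible, since the field, the noise and the fluctuations of the sensor density all have flat spectra. We therefore ask:

> *(i) Is the error of the LMMSE filter white?*
>
> *(ii) If it is not, what are the shape and the width of its spectrum at high SNR?*

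We find that, for $4/\pi-1<\beta<1$ and SNR tending to infinity, a vanishing fraction of the harmonics carries almost all of the average error. The error arises in rare *holes*, whose length is of order $\ln\mathrm{SNR}$ Nyquist intervals. The sensor density vanishes at the centre of a hole like $|x|^s$, where $s$ depends on $\beta$. Inside the hole the error is a single pulse, whose logarithm has curvature $\sum t_n^{-2}$, the $t_n$ being its zeros.

If $s>1$, many distant zeros dominate this sum and the pulse is Gaussian. If $s<1$, the sensors near the centre dominate it, so the pulse is shorter and its spectrum broader. The case $s=1$ is $\beta=(2\ln2)/\pi$.

Section II gives the model and Section III reviews earlier work. Section IV states the theorem and the tools. Sections V and VI analyze a hole and the LMMSE filter, and Sections VII and VIII collect the results. Two proofs are deferred to the appendices.

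## II. Assumptions and System Model

We use Model A of [1]. Let $N=2M+1$, let $x_1,\dots,x_r$ be independent and uniform on $[0,1)$, and put
$$(\mathbf G)_{kq}=N^{-1/2}e^{-2\pi i kx_q},\quad |k|\le M,\qquad \mathbf R=\mathbf G\mathbf G^\dagger .$$
The sink knows the positions and observes $\mathbf G^\dagger\mathbf a+\mathbf n$. The spectrum $\mathbf a$ and the noise $\mathbf n$ are uncorrelated and have zero mean, with covariances $\mathbf I$ and $\alpha\mathbf I$. Thus $\mathrm{SNR}=1/\alpha$. Given the positions, the LMMSE error has covariance
$$\mathbf\Psi=\alpha(\mathbf R+\alpha\mathbf I)^{-1}.\tag{1}$$
We assume $N/r\to\beta\in(0,1)$ and write $\rho=1/\beta$.

## III. Contribution with Respect to Previous Work

The limiting moments of $\mathbf R$ were computed in [2], where simulations also suggested a power law for the small eigenvalues. Ryan and Debbah [3] obtained mixed moments of Vandermonde and diagonal matrices, which differ from those of Gaussian matrices. Tucci and Whiting [4] proved that the limiting eigenvalue distribution exists and bounded the extreme eigenvalues. The total least squares risk is studied in [5]. These works concern eigenvalues and traces. Our question concerns the eigenvectors of the small eigenvalues, and we know of no earlier result on the shape or width of the error spectrum at high SNR.

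Several ideas in the proof have known origins. That rare holes govern the bottom of a spectrum is the principle behind Lifshitz tails [6]. The locking of zeros to nodes is familiar from discrete orthogonal polynomials [7]. Our use of the Riesz inequality on level sets follows Ferone and Volzone [8], and our test function is of Faber–Widom type [9]. The stationarity argument of Section VI-C resembles the time-change formula of Basrak and Segers [10].

Large deviations describe a hole only on the scale of its length, whereas the pulse is much shorter. We reach the shorter scale by moving one sensor at a time.

## IV. Preliminaries

### A. Performance metric and main statement

The *error spectrum* $\psi_\alpha$ is a weak limit point, as $N\to\infty$, of the measures
$$\frac1N\sum_{|k|\le M}\mathbb E[\mathbf\Psi_{kk}]\,\delta_{k/N}.$$
Our results hold for every choice of limit point. The total mass of $\psi_\alpha$ is $\mathrm{MSE}_\infty$, which is positive [1]. Let $\xi_\alpha$ be a random frequency with law $\psi_\alpha/\mathrm{MSE}_\infty$. A white error would make $\xi_\alpha$ uniform on $[-1/2,1/2]$.

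Define $s=s(\beta)>0$ by
$$\beta=\frac2\pi\int_0^\infty\frac{e^{-sv}}{\cosh v}\,dv.\tag{2}$$
The right side decreases from $1$ to $0$. The values $s=2$ and $s=1$ correspond to
$$\beta_1=\frac4\pi-1\approx0.273,\qquad \beta_2=\frac{2\ln2}{\pi}\approx0.441 .$$

**Theorem.** *Let $\alpha\to0$.*

*(i) If $\beta_1<\beta<\beta_2$, then $\xi_\alpha\sqrt{\ln(1/\alpha)}$ converges in law to a centred Gaussian variable with variance*
$$\sigma^2=\frac{s^2}{\pi^2\beta^2(s^2-1)}\int_0^\infty\frac{v\,e^{-sv}}{\cosh v}\,dv.\tag{3}$$

*(ii) If $\beta_2\le\beta<1$, then*
$$\frac{\ln|\xi_\alpha|}{\ln\ln(1/\alpha)}\to-\frac{s}{1+s}\quad\text{in probability.}$$

From now on $0<s<2$, and
$$L=\tfrac12\ln(1/\alpha),\qquad \gamma_0=\frac s{1+s},\qquad\gamma=\min(\gamma_0,1/2).$$
Estimates are for large $L$. The positive constants $C,c$ may depend on $\beta$ and on fixed small parameters.

### B. The error kernel

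Adding or removing $n$ sensors changes $\mathbf\Psi$ by a matrix of rank at most $n$ and norm at most one. We may therefore take a Poisson number of sensors without changing $\psi_\alpha$. After multiplying positions by $N$, the sensors form a Poisson process $\Lambda$ of intensity $\rho$ on the circle $[-N/2,N/2)$. We write $\Lambda(J)$ for the number of sensors in $J$.

For each $\alpha$ choose $N\ge1/\alpha$ such that the MSE is within a factor $2$ of its limit, and the normalized spectrum is within Lévy distance $\alpha$ of its limit. It suffices to prove the theorem for these finite systems.

Let $\mathcal P$ be the span of $e^{2\pi ikx/N}$, $|k|\le M$, and let $\|\cdot\|$ be the $L^2$ norm over a period. Then $|g(x+iy)|\le e^{\pi|y|}\|g\|$ for $g\in\mathcal P$. By (1), the kernel
$$K(x,x')=\frac1N\sum_{k,l}\mathbf\Psi_{kl}\,e^{2\pi i(kx-lx')/N}$$
is the reproducing kernel of $\mathcal P$ for the form
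$$Q_\alpha(g)=\|g\|^2+\alpha^{-1}\sum_{\lambda\in\Lambda}|g(\lambda)|^2 .$$
It is real, and $K(x,x)=\max_g|g(x)|^2/Q_\alpha(g)\le1$.

Put $K_0=K(0,0)$ and $F_\alpha=K(\cdot,0)/K_0$, so that $Q_\alpha(F_\alpha)=1/K_0$. Let $\widetilde{\mathbb P}$ have density $K_0/\mathbb EK_0$ with respect to $\mathbb P$. Rotation invariance makes $\mathbb E\mathbf\Psi$ diagonal. Hence $\mathbb EK_0$ is the MSE, and
$$\mathbb E\,e^{2\pi i\xi_\alpha x}=\widetilde{\mathbb E}F_\alpha(x),\qquad \widetilde{\mathbb E}F_\alpha(x)^2\le\widetilde{\mathbb E}\frac{K(x,x)}{K_0}=1.\tag{4}$$

### C. Mathematical tools

*1) Poisson processes* [11, Thms. 4.1 and 20.4]. The Mecke formula states that $\mathbb E\sum_{x\in\Lambda}\Phi(x,\Lambda\setminus x)=\rho\int\mathbb E\Phi(x,\Lambda)\,dx$ for $\Phi\ge0$. The Harris inequality states that an increasing and a decreasing square-integrable function of $\Lambda$ have nonpositive covariance.

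*2) Large deviations* [12]. The measures $\nu_L=L^{-1}\sum_\lambda\delta_{\lambda/L}$ satisfy the large deviation upper bound in the vague topology, at speed $L$. The good rate function is
$$I(m\,dx)=\int D(m,\rho)\,dx,\qquad D(a,b)=a\ln\frac ab-a+b\ge(\sqrt a-\sqrt b)^2,$$
and $I=\infty$ for measures without a density.

*3) Subharmonic compactness* [13, Thms. 3.2.12–13]. A sequence of subharmonic functions that is locally bounded above, and bounded below at one point, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $u$. The Riesz measures converge vaguely, and the convergence is locally uniform where all the functions are harmonic. If $u$ is continuous, the functions are eventually below $u+\varepsilon$ on each compact set.

*4) Riesz inequality* [14, Thms. 3.7 and 3.9]. Among sets $A,B\subset\mathbb R$ of given finite positive measures, $\int_A\int_Be^{-\tau(x-x')^2}$ is maximized exactly by concentric intervals, for every $\tau>0$.

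## V. Analysis of a Hole

### A. Large-scale shape

Let $\Gamma(x)=\operatorname{arcsech}|x|$ for $|x|\le1$, and $\Gamma=0$ elsewhere. Since $|\{\Gamma>v\}|=2/\cosh v$, equation (2) says that
$$\rho\int(1-e^{-s\Gamma})=s\int\Gamma=s\pi.\tag{5}$$
Define $H>0$ by
$$\frac1H=\int\Gamma\,(1-\rho e^{-s\Gamma})=2\rho s\int_0^\infty\frac{ve^{-sv}}{\cosh v}\,dv.\tag{6}$$
Let $\Gamma_H(z,t)\sim-\ln|z-t|$ be the Green function of the plane slit along the real rays $|x|\ge H$. Put
$$m_*(x)=\rho e^{-s\Gamma(x/H)},\qquad u_*(z)=\pi\operatorname{Re}\sqrt{H^2-z^2}-\int_{-H}^H\Gamma_H(z,t)\,m_*(t)\,dt .$$
The function $u_*$ is continuous and vanishes on the slits. By (5) and (6), $u_*(0)=1$ and $I(m_*)=s$. Also $m_*(x)\sim c|x|^s$ as $x\to0$.

To measure the depth of a hole, we weaken the prior near the origin:
$$Q(g)=\sum_\lambda|g(\lambda)|^2+\int w|g|^2,\qquad w(x)=\begin{cases}\alpha^2,&|x|\le3HL,\\ \alpha,&\text{otherwise.}\end{cases}$$
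Let $f\in\mathcal P$ be the real function that maximizes $f(0)$ subject to $Q(f)=1$. Put
$$X=\ln f(0),\qquad F=f/f(0),\qquad u_L(z)=L^{-1}\ln|f(Lz)|.$$
The depth $X$ decreases when sensors are added. We have $u_L\le2+\pi|y|$, and $Q\le\alpha Q_\alpha$ gives
$$K_0\le\min\{1,e^{2(X-L)}\}.\tag{7}$$

Write $\langle z\rangle=(N/\pi)\sin(\pi z/N)$, and let $\eta=f^2(\sum\delta_\lambda+w\,dx)$, a probability measure. Extremality means $Q(g,f)=g(0)/f(0)$ for all $g$, that is,
$$\int\varphi\,d\eta=\varphi(0)\qquad\text{whenever }f\varphi\in\mathcal P.\tag{8}$$
It follows that $f$ has $N-1$ real simple zeros per period. Indeed, a nonreal or multiple zero $t$ contradicts (8) with $\varphi=\langle z\rangle^2/(\langle z-t\rangle\langle z-\bar t\rangle)$, and a degree below $M$ contradicts it with $\varphi=\langle z\rangle^2$. We denote the zeros on $\mathbb R$ by $t_n$. By Jensen's formula, at most $C(L+t)$ of them lie in $[-t,t]$.

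Let $T(h)=\mathbb P(X\ge h)$ and $\mathbb P_h=\mathbb P(\cdot\mid X\ge h)$. Statements for $h=L+o(L)$ are uniform over $|h-L|\le\Delta(L)$, for any given $\Delta=o(L)$. An event is *overwhelming* if, for such $h$, it fails with $\mathbb P_h$-probability smaller than every power of $1/L$.

**Lemma V.1.**

*(a) For $0<t<3/2$, $\ln T(tL)=-stL+o(L)$.*

*(b) Let $\mathcal N$ be a neighbourhood of $(m_*dx,u_*)$ for vague and $L^1_{\rm loc}$ convergence. Then $(\nu_L,u_L)\in\mathcal N$ is overwhelming.*

*(c) $u_*(x)<1$ for real $x\ne0$.*

*Proof:* See Appendix A.

### B. Moving one sensor

Fix $\theta>0$ such that $|u_*-1|<0.01$ on $|z|\le4\theta$. Put $\delta_0=\theta/8$ and $d=e^{-L^{1/4}}$. Let $\theta_1<\theta$ be a small constant, chosen in Appendix B. Let $\mathcal G$ be the event that the following hold.

- **(G1)** $X\ge0.98L$, and $|f|\le e^{1.02L}$ on the disc $|z|\le3\theta L$. For real $x$, $|f(x+i\theta_1L)|\ge e^{0.98L}$ if $|x|\le\theta L$, and $|f(x)|\le e^{L/2}$ if $2HL\le|x|\le3HL$.
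- **(G2)** The interval $J_0=(\delta_0L,2\delta_0L]$ contains at least $cL$ sensors.
- **(G3)** In $[-4\theta L,4\theta L]$, the points of $\Lambda\cup\{0\}$ are at least $d$ apart, and each interval of length $L^{1/4}$ contains at most $2\rho L^{1/4}$ sensors.

Conditions (G1) and (G2) are overwhelming by Lemma V.1(b). The failure of (G3) is an increasing event of probability at most $e^{-cL^{1/4}}$. By the Harris inequality, $\mathcal G$ is overwhelming.

**Lemma V.2.** *On $\mathcal G$ the following hold.*

*(a) In $[-2\theta L,2\theta L]$, a sensor lies strictly between any two points of $\{0\}\cup\{t_n\}$. Each sensor in $[-\theta L,\theta L]$ is within $e^{-0.4L}$ of a zero.*

*(b) Fix $\delta\le2\delta_0$. If $x\in\Lambda$ and $|x|,|x'|\le\delta L$, then, with $C$ independent of $\delta$,*
$$X\big((\Lambda\setminus x)\cup x'\big)\ge X(\Lambda)+\ln|x'/x|-C\delta.\tag{9}$$

*(c) For all $g\in\mathcal P$ and $|x|\le\delta_0L$,*
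$$|g(x)-g(0)F(x)|\le e^X\sqrt{Q(g)}\,\Big(C\frac{|x|}L|F(x)|+e^{-L/10}\Big).\tag{10}$$

*Proof:* See Appendix B.

### C. Sensor counts at small scales

**Lemma V.3.** *For $\varepsilon>0$ and $h,h'=L+o(L)$,*
$$\Big|\ln\frac{T(h')}{T(h)}+s(h'-h)\Big|\le\varepsilon|h'-h|+C.\tag{11}$$

*Proof:* Fix $a\in\mathbb R$ and a small $\tau>0$. Put $J=[\tau L,2\tau L]$ and $\delta=2\tau\max(1,e^a)$. Apply the Mecke formula, move $x$ to $e^ax$ by (9), and apply the Mecke formula again. This gives
$$\mathbb E[\Lambda(J);\,\mathcal G,\,X\ge h]\le e^{-a}\,\mathbb E[\Lambda(e^aJ);\,X\ge h+a-C\delta].$$
The counts divided by $L$ converge in conditional probability, by Lemma V.1(b). Their conditional second moments are bounded, by the Harris inequality. Hence
$$\liminf\frac{T(h+a-C\delta)}{T(h)}\ge e^a\int_\tau^{2\tau}m_*\Big/\int_{e^a\tau}^{2e^a\tau}m_* .$$
The right side tends to $e^{-sa}$ as $\tau\to0$. Since $T$ is monotone and $a$ is arbitrary, $\liminf T(h+a)/T(h)\ge e^{-sa}$. Replacing $(h,a)$ by $(h+a,-a)$ shows that the ratio converges to $e^{-sa}$. Chaining unit steps gives (11). ∎

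Suppose that $\mathbb P_{h'}(A)\le p$ for all $h'=L+o(L)$, and let $h=L+O(\ln L)$. Then
$$\mathbb E[\min\{1,e^{2(X-h)}\};A]=\int_0^\infty2e^{-2a}\,\mathbb P(X\ge h-a,\,A)\,da\le C(p+e^{-\sqrt L})\,T(h).\tag{12}$$
Indeed, Lemma V.1(a) and monotonicity give $T(h-a)\le e^{sa+o(L)}T(h)$ uniformly in $a\ge0$. As $s<2$, the range $a>\Delta$ contributes at most $e^{-\sqrt L}T(h)$ for a suitable $\Delta=o(L)$. On the remaining range we use (11).

**Lemma V.4.** *Let $\varepsilon>0$ and $1\le\ell\le\delta_0L$, and let $d_0$ be the distance from $0$ to the nearest sensor. The following hold uniformly in $\ell$ and $J$, for $h=L+o(L)$.*

*(a) $\mathbb P_h(d_0\le\ell)\le C\ell(\ell/L)^{s-\varepsilon}$.*

*(b) The event $\Lambda([-\ell,\ell])\le C\ell(\ell/L)^{s-\varepsilon}+\ln^2L$ is overwhelming.*

*(c) Let $J\subset\{\ell\le|x|\le\delta_0L\}$ be an interval with $|J|(\ell/L)^s\ge L^\varepsilon$. Then $\Lambda(J)\ge L^{-\varepsilon}|J|(\ell/L)^s$ is overwhelming.*

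*Proof:* Put $n=\Lambda([-\ell,\ell])$. On $\mathcal G\cap\{X\ge h\}$, move one of these $n$ sensors to $\delta_0L$ and then delete it. By (9), the depth becomes at least $h'=h+\ln(L/\ell)-C$. The Mecke formula gives
$$j\,\mathbb P(\mathcal G,\,X\ge h,\,n\ge j)\le2\rho\ell\;\mathbb P(X\ge h',\,n\ge j-1).$$
By (11),
$$\mathbb P_h(n\ge j)\le\frac{C\ell(\ell/L)^{s-\varepsilon}}j\,\mathbb P_{h'}(n\ge j-1)+\mathbb P_h(\mathcal G^c).$$
Taking $j=1$ proves (a). For (b), iterate $\lfloor\ln^2L\rfloor$ times with a prefactor at most $1/2$. The level moves by only $O(\ln^3L)$.

For (c), move one of the $cL$ sensors of $J_0$ to $x'\in J$. The depth remains at least $h''=h-\ln(L/\ell)-C$, so
$$cL\,\mathbb P(\mathcal G,\,X\ge h,\,\Lambda(J)\le j)\le\rho|J_0|\;\mathbb P\big(X(\Lambda\cup x')\ge h'',\,\Lambda(J)\le j\big).$$
Average over $x'\in J$, and use the Mecke formula and (11):
$$\mathbb P_h(\Lambda(J)\le j)\le\frac{(j+1)L^{\varepsilon/2}}{|J|(\ell/L)^s}\,\mathbb P_{h''}(\Lambda(J)\le j+1)+\mathbb P_h(\mathcal G^c).$$
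Start at $j=\lfloor L^{-\varepsilon}|J|(\ell/L)^s\rfloor$ and iterate any fixed number of times. ∎

### D. Curvature of the pulse

Write
$$F(z)=e^{bz}\prod_n(1-z/t_n)e^{z/t_n},\qquad\Sigma=\sum_nt_n^{-2},\qquad \ell_*=\min(d_0,L^\gamma).$$
Zeros beyond $\delta_0L$ contribute $O(1/L)$ to $\Sigma$. By Lemma V.2(a), $\sum_{|t_n|\le\delta L}t_n^{-2}\le\sum_{|\lambda|\le\delta L}\lambda^{-2}$ for $\delta\le\delta_0$. Now sum Lemma V.4(b) over dyadic scales, noting that $\ell^{-1}(\ell/L)^s\le\ell_*^{-2}$ for $\ell_*\le\ell\le L$. For each $\varepsilon>0$, the following bounds are then overwhelming:
$$\Sigma\le L^\varepsilon/\ell_*^2,\tag{13}$$
$$L\sum_{|t_n|\le\delta L}t_n^{-2}\le C\delta^{(s-1)/2}+\frac{CL\ln^2L}{d_0^2}\qquad\text{if }s>1.\tag{14}$$
Here $C$ does not depend on $\delta$. By (13), $F(x)=e^{bx+o(1)}$ for $|x|\le L^{-\varepsilon}\ell_*$. Therefore
$$F\ge1-o(1)\ \text{ on an interval of length }L^{-\varepsilon}\ell_*\text{ with endpoint }0.\tag{15}$$

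## VI. Analysis of the LMMSE Filter

### A. A lower bound on the MSE

**Lemma VI.1.** $\ \mathbb EK_0\ge L^{-\gamma(1-s/2)-o(1)}\,T(L)$.

*Proof:* Let $h=L-\frac\gamma2\ln L$ and $\ell_1=L^{\gamma+\varepsilon}$, with $\varepsilon$ small. Work under $\mathbb P_h$, discarding events of vanishing probability. By Lemma V.4(a), $d_0\ge L^{\gamma_0-\varepsilon}$. So (15) gives
$$A:=\int_{|x|\le\ell_1}F^2\ge L^{\gamma-2\varepsilon}/2.$$
We claim that
$$\int_{\ell_1\le|x|\le3HL}F^2\le A+1.\tag{16}$$
By Lemma V.1(b) and (c), $F$ is exponentially small on $\delta L\le|x|\le3HL$, for each fixed $\delta>0$.

Let $X^{(x)}$ be the depth computed with $x$ as origin. It has the law of $X$. For $|x|\le\delta_0L$, (G1) shows that shifting $w$ by $x$ leaves $Q(f)\le2$. Hence, on $\mathcal G$,
$$X^{(x)}\ge X+\ln|F(x)|-1.\tag{17}$$

*Case $s>1$.* Here $d_0\gg\sqrt L\ln L$. By (G2), (G3) and Lemma V.2(a), the zeros near $J_0$ contribute at least $c/L$ to $\Sigma$. We use $\ln|1-v|+v\le v^2/2$ for all real $v$, and $\ln|1-v|+v\le-v^2/4$ for $|v|\le1/2$. Together with (14) for a small $\delta$, these give
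$$\ln|F(x)|\le bx-cx^2/L,\qquad|x|\le\delta L/2 .$$
Also $F(\pm\sqrt L)=e^{\pm b\sqrt L+O(1)}$, while $\mathbb P_h(|F(\pm\sqrt L)|>L)\to0$ by (17) and (11). Thus $|b|\le CL^{-1/2}\ln L$, and (16) follows.

*Case $s\le1$.* Fix $x$ with $\ell_1\le|x|\le\delta_0L/2$. Put $\ell=|x|L^{-\varepsilon/2}$ and $J=[x-\ell,x+\ell]$, and take $\varepsilon'$ much smaller than $s\varepsilon$.

If $|F(x)|\ge1/L$, then $X^{(x)}\ge h-\ln L-1$, an event of probability at most $L^CT(h)$. Lemma V.4(b), applied with origin $x$, then bounds $\Lambda(J)$ above by $C\ell(\ell/L)^{s-\varepsilon'}+\ln^2L$. Lemma V.4(c), applied with origin $0$, bounds it below by $cL^{-\varepsilon'}\ell(|x|/L)^s$. These bounds are incompatible, so $|F(x)|<1/L$ is overwhelming. By Fubini's theorem, we may assume that the exceptional $x$ have measure at most $1/L$.

Let $F_{\max}\ge1$ be the maximum of $|F|$ on $[-3HL,3HL]$. Apply the two-constants theorem to $e^{\pm i\pi z}F$ in half-discs of radius $HL$. On the arcs this function is at most $e^{2L}$. The arcs have harmonic measure $O(1/L)$ from points within distance one of the centre. Cauchy's estimate then gives $|F'|\le CF_{\max}$ on $[-HL,HL]$.

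So $|F|\ge F_{\max}/2$ on an interval of fixed length. Up to measure $1/L$, this interval lies in $[-\ell_1,\ell_1]$. Hence $A\ge cF_{\max}^2$, and the exceptional set contributes at most $F_{\max}^2/L\le A$. This proves (16).

In both cases $Q_\alpha(F)\le Q(F)/\alpha+\int_{|x|\le3HL}F^2\le L^\gamma+2A+1$. Therefore
$$\int_{|x|\le\ell_1}K(x,x)\,dx\ge A/Q_\alpha(F)\ge cL^{-2\varepsilon}.$$
By stationarity, $2\ell_1\mathbb EK_0\ge cL^{-2\varepsilon}T(h)$. Now apply (11) and let $\varepsilon\to0$. ∎

### B. The deployments that carry the error

Suppose that $\mathbb P_h(A)\le p$ for all $h=L+o(L)$, and let $1/L\le\tau\le1$. Apply (7) and (12) at level $L+\frac12\ln\tau$, and then (11) and Lemma VI.1. We obtain
$$\widetilde{\mathbb P}(A,\ K_0\le\tau)\le(p+e^{-\sqrt L})\,(\tau L^\gamma)^{1-s/2}L^{o(1)}.\tag{18}$$
With $\tau=1$, this shows that overwhelming events have $\widetilde{\mathbb P}$-probability tending to one.

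**Lemma VI.2.** *For each $\varepsilon>0$, with $\widetilde{\mathbb P}$-probability tending to one,*
$$K_0\ge L^{-\gamma-\varepsilon},\qquad d_0\ge L^{\gamma_0-\varepsilon},$$
*and, uniformly for $x=O(L^\gamma)$,*
$$F_\alpha(x)=(1+o(1))F(x)+o(1),\qquad\frac{K(x,x)}{K_0}=(1+o(1))F(x)^2+o(1).\tag{19}$$

*Proof:* The bound on $K_0$ is (18) with $p=1$.

Put $V=\alpha e^{2X}/K_0$ and $V_0=L^{2-5\gamma/2}$. If $V>V_0$, then $K_0\le\min\{1,e^{2(X-L)}/V_0\}$. By (12), (11) and Lemma VI.1,
$$\widetilde{\mathbb P}(V>V_0)\le V_0^{-s/2}L^{\gamma(1-s/2)+o(1)}\le L^{-s\gamma/4+o(1)},$$
where we used $s(1-\gamma)\ge\gamma$. When $V\le V_0$ we have $\sqrt V\,L^{\gamma-1}\to0$. Then (10), with $g=F_\alpha$ and $Q(F_\alpha)\le\alpha/K_0$, gives the first part of (19). For the second part, apply (10) to
$$K(x,x)-K_0F_\alpha(x)^2=\max\{|g(x)|^2:\ g(0)=0,\ Q_\alpha(g)\le1\}.$$

Finally, (15) and (19) give $1/K_0\ge\|F_\alpha\|^2\ge L^{-\varepsilon'}\ell_*/2$, for any fixed $\varepsilon'>0$. Split the event $d_0<L^{\gamma_0-\varepsilon}$ into the dyadic classes $\ell/2<d_0\le\ell$, the class $\ell=1$ being $d_0\le1$. On each class apply (18), with this bound on $K_0$ and with $p$ from Lemma V.4(a). The class contributes at most
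$$L^{O(\varepsilon')}(\ell/L^{\gamma_0})^{1+s}\max(1,L^\gamma/\ell)^{1-s/2}\le L^{O(\varepsilon')}(\ell/L^{\gamma_0})^{3s/2}.$$
The sum tends to zero if $\varepsilon'$ is small enough. ∎

### C. Proof of the theorem

*The limiting curvature.* Let $s>1$ and $\mu_L=L^{-1}\sum\delta_{t_n/L}$. Then
$$L\Sigma=\int\frac{d\mu_L}{t^2},\qquad\frac{\partial_yu_L(iy)}y=\int\frac{d\mu_L}{t^2+y^2}.$$
By (14) and Lemma VI.2, the difference of these integrals tends to zero in $\widetilde{\mathbb P}$-probability, as $L\to\infty$ and then $y\to0$. By Lemma V.1(b), $L\Sigma$ therefore converges to $\kappa=\lim_{y\to0}\partial_yu_*(iy)/y$.

We have
$$\Gamma_1(iy,t)=\frac12\ln\frac{\sqrt{1+y^2}+\sqrt{1-t^2}}{\sqrt{1+y^2}-\sqrt{1-t^2}} .$$
Differentiating, substituting $t=1/\cosh v$ and using (2), we find
$$H\kappa=\pi+\rho\int_{-1}^1\frac{\sqrt{1-t^2}}{t^2}e^{-s\Gamma(t)}dt=2\rho\int_0^\infty e^{-sv}\cosh v\,dv=\frac{2\rho s}{s^2-1}.\tag{20}$$

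*The line shape.* If $s>1$, take $\ell=\sqrt L$. If $s\le1$, take $\ell=L^{\gamma-\varepsilon}$ and set $\kappa=0$. In both cases $\ell/\min|t_n|\to0$ and $\ell^2\Sigma\to\kappa$ in $\widetilde{\mathbb P}$-probability. For $s\le1$ this follows from (13) and Lemma VI.2. With $B=b\ell$, we get
$$F(x\ell)=\exp\big(Bx-\kappa x^2/2+o(1)\big).$$

Put $W_x=K(x\ell,x\ell)/K_0$. Since $\widetilde{\mathbb E}W_{\pm1}=1$, (19) shows that $B$ is tight. A reflection of the circle exchanges $K_0$ and $K(x\ell,x\ell)$, so
$$\widetilde{\mathbb E}[W_x;\,W_x>a]=\widetilde{\mathbb P}(W_x<1/a).$$
By (19) and tightness, the right side tends to zero as $L\to\infty$ and then $a\to\infty$. We may thus pass to the limit in $\widetilde{\mathbb E}W_x=1$. Every limit law of $B$ satisfies $\mathbb Ee^{2Bx}=e^{\kappa x^2}$ for all real $x$. Now (4) and (19) give
$$\mathbb E\,e^{2\pi i\xi_\alpha x\ell}\to e^{\kappa x^2/4}\,e^{-\kappa x^2/2}=e^{-\kappa x^2/4}.$$

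For $s>1$, it follows that $\xi_\alpha\sqrt{2L}$ is asymptotically Gaussian with variance $\kappa/(4\pi^2)$. By (6) and (20) this equals (3), which proves part (i). For $s\le1$, it follows that $L^{\gamma-\varepsilon}\xi_\alpha\to0$ in probability.

*The line is no narrower.* Take $\ell=L^{\gamma+2\varepsilon}$. By (4),
$$\mathbb E\Big(\frac{\sin\pi\ell\xi_\alpha}{\pi\ell\xi_\alpha}\Big)^2=\widetilde{\mathbb E}Y,\qquad Y=\frac1\ell\int_{-\ell}^\ell\Big(1-\frac{|x|}\ell\Big)F_\alpha(x)\,dx,$$
and $\widetilde{\mathbb E}Y^2\le1$. Moreover $|Y|\le\|F_\alpha\|/\sqrt\ell\le(K_0\ell)^{-1/2}$, which tends to zero in probability by Lemma VI.2. Hence $\widetilde{\mathbb E}Y\to0$ and $\mathbb P(|\xi_\alpha|\le1/(2\ell))\to0$. This completes part (ii). ∎

### D. Results for the jitter model

In Model B of [1], jitter enters through $\mathbf C=\operatorname{diag}(e^{-2\pi^2k^2\sigma_\delta^2})$, with $\omega=\sigma_\delta r>0$ fixed. Let $\phi$ be the limiting expected normalized trace. The analysis there of the LMMSE filter that neglects jitter uses $\phi(\mathbf C\mathbf\Psi)=\phi(\mathbf C)\phi(\mathbf\Psi)$, with $\mathbf\Psi$ computed at the mean positions. For $\beta_1<\beta<1$ the theorem gives instead
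$$\lim_{\alpha\to0}\frac{\phi(\mathbf C\mathbf\Psi)}{\phi(\mathbf\Psi)}=\lim_{\alpha\to0}\mathbb E\,e^{-2\pi^2\beta^2\omega^2\xi_\alpha^2}=1>\phi(\mathbf C).$$
The factorization therefore fails at high SNR. The absolute discrepancy is at most $\phi(\mathbf\Psi)$, so it can be small in plots of the total MSE.

> **Example.** For $s=3/2$, that is $\beta\approx0.339$, the line is asymptotically Gaussian with variance about $0.40/\ln\mathrm{SNR}$. A white error has variance $1/12$. For $s=1/2$, that is $\beta\approx0.621$, the width is $(\ln\mathrm{SNR})^{-1/3+o(1)}$. These are limit statements, with no error bound at a given SNR.

## VII. Summary of Results

With $N\to\infty$ first and then $\mathrm{SNR}\to\infty$, the average error spectrum behaves as follows.

| Ratio | Width of the line | Shape |
|---|---|---|
| $\beta_1<\beta<\beta_2$ | $\sigma/\sqrt{\ln\mathrm{SNR}}$, with $\sigma$ from (3) | Gaussian |
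| $\beta_2\le\beta<1$ | $(\ln\mathrm{SNR})^{-s/(1+s)+o(1)}$ | not determined here |

In both ranges the total error is $\mathrm{SNR}^{-s/2+o(1)}$, by (7), (12) and Lemmas V.1 and VI.1.

## VIII. Conclusions

For $4/\pi-1<\beta<1$, random sampling of a white field in white noise produces a narrowband average error at high SNR. The transition at $(2\ln2)/\pi$ appears in the width of this band, although the exponent of the total MSE is smooth there. We have not found the line shape for $\beta\ge\beta_2$, and we have not treated $\beta\le\beta_1$, $\beta\ge1$, or multidimensional fields.

## Appendix A. Proof of Lemma V.1

### 1) Lower bound on $T$

Fix $t<\tau<3/2$ and a small $\varepsilon>0$, and put $\ell=\tau HL$. Let $\mathbb P'$ be the Poisson law with intensity $m_*(x/(\tau L))$. Under $\mathbb P'$, the law of large numbers gives $\ln(d\mathbb P'/d\mathbb P)=s\tau L+o(L)$. So events with $\mathbb P'$-probability tending to one have $\mathbb P$-probability at least $e^{-s\tau L-o(L)}$.

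Slit the plane along $|x|\ge\ell$. Let $\Pi$ be the Blaschke product of this simply connected domain with zeros at the sensors in $(-\ell,\ell)$. Put
$$\zeta=\sqrt{\ell^2-z^2},\qquad\Phi_0=\frac{e^{\pi(1-\varepsilon)\zeta}\,\Pi}{\ell+\zeta}.$$
The boundary values $\Phi_0^\pm$ have modulus $1/|x|$ on the slits. Let $E$ be the Cauchy integral of their difference. Its $L^2$ norm on each horizontal line is $O(1)$.

The functions $e^{\pm i\pi(1-\varepsilon)z}\Phi_0$ belong to the Hardy spaces $H^2$ of the respective half-planes. Hence $\Phi_0^+-E^+=\Phi_0^--E^-$ has spectrum in $|\xi|\le(1-\varepsilon)/2$. Thus
$$\Phi=(\Phi_0-E)\Big(\frac{\sin\varepsilon z}{\varepsilon z}\Big)^2$$
is entire, of type less than $\pi$.

At sensors with $|\lambda|\le\ell-1$ we have $\Phi_0=0$ and $E=O(1)$. On unit discs centred at real $|x|\ge\ell-1$ we have $|\Phi_0|\le e^{C\sqrt\ell}$. By the mean value property, $|\Phi(x)|\le e^{o(L)}/(1+x^2)$ at all sensors and for all $|x|\ge\ell$.

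The law of large numbers for $\ln|\Pi(i\varepsilon\tau L)|$ gives $\ln|\Phi(i\varepsilon\tau L)|\ge\tau L(u_*(i\varepsilon)-C\varepsilon)$. For small $\varepsilon$, therefore, $S=\sup_{\mathbb R}|\Phi|\ge e^{(t+\tau)L/2}$. By Bernstein's inequality, $|\Phi|\ge S/2$ on a subinterval of $[-\ell,\ell]$ of fixed length.

The $N$-periodization $g$ of $\Phi$ lies in $\mathcal P$. With any point $x$ of that subinterval as origin, and with $\mathbb P'$-probability tending to one, $Q(g)\le e^{o(L)}+CL\alpha^2S^2$. Here we used $2\ell<3HL$. So the depth with origin $x$ is at least $tL$. Integrating over $x$ gives $2\ell\,T(tL)\ge ce^{-s\tau L-o(L)}$. Now let $\tau\downarrow t$.

### 2) A sharp inequality for scaling limits

Let $\mathcal R_n$ be the event that at most $3\rho^2L/n$ sensors in $[-nL,nL]$ have another sensor within $n^{-2}$ to their right. Its complement is increasing, and has probability at most $e^{-c_nL}$ because Poisson gaps are independent exponentials. By the Harris inequality, this bound also holds under every $\mathbb P_h$.

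**Claim.** *Consider deployments with $L\to\infty$ and $\liminf X/L\ge t>0$, for which each $\mathcal R_n$ eventually holds. Suppose that $(\nu_L,u_L)\to(m\,dx,u)$ with $I(m)<\infty$. Then $I(m)\ge st$. If $t=1$ and $I(m)=s$, then $(m,u)=(m_*,u_*)$ and Lemma V.1(c) holds.*

*Step 1: sensors force zeros.* Let $\mu$ be the Riesz measure of $u$, which is the limit of $L^{-1}\sum\delta_{t_n/L}$. On $\mathbb R$ put $U=u_+$ and $\Omega=\{u>0\}$. The local representation by logarithmic potentials shows that $u_L\to u$ also in $L^1_{\rm loc}(\mathbb R)$.

Every sensor lies in $\{|f|\le1\}$. Every component of this set contains a zero, since $\ln|f|$ is concave between zeros. A component of length $a$ contains at most $1+n^2a$ sensors, apart from those counted in $\mathcal R_n$. In the limit,
$$m\,dx\le\mu+n^21_{\{u\le0\}}dx\quad\text{on }(-n,n),$$
up to a measure of mass $3\rho^2/n$. Restricting to $\Omega$ and letting $n\to\infty$ gives $\mu\ge m1_\Omega\,dx$.

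Let $P_y$ be the Poisson kernel, and define
$$\mathcal Av(x)=\frac1{\pi^2}\,\mathrm{p.v.}\!\int\frac{v(x)-v(x')}{(x-x')^2}dx'=-\frac1\pi\partial_y(P_y*v)(x)\Big|_{y=0},$$
$$\mathcal E(v,g)=\frac1{2\pi^2}\iint\frac{(v(x)-v(x'))(g(x)-g(x'))}{(x-x')^2}\,dx\,dx' .$$
The Herglotz representation of $2+\pi y-u$ gives $u(\cdot+iy)=\pi ay+P_y*u$ with $a\le1$. Since all zeros are real, $\partial_yu\ge\pi P_y*\mu$ and $u(iy)\ge t$. Put $\bar m=\min(m,\rho)$. The real analytic functions $v_y=P_y*u\le2$ then satisfy
$$\mathcal Av_y\le1-P_y*(\bar m1_\Omega),\qquad v_y(0)\ge t-\pi y.\tag{21}$$

*Step 2: $\Omega$ has finite measure.* For smooth convex $\chi$ we have $\mathcal A\chi(v_y)\le\chi'(v_y)\mathcal Av_y$. Take $\chi=0$ on $(-\infty,0]$ and $0\le\chi'\le1$, and integrate against a smooth cutoff $\varphi(x/n)$. Let $y\to0$, and then $\chi'\uparrow1_{(0,\infty)}$. By (21),
$$\int_\Omega\varphi(x/n)(\bar m-1)\,dx\le2\|\mathcal A\varphi\|_1\quad\text{for all }n.$$
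As $I(m)<\infty$, we have $\bar m\ge(1+\rho)/2$ outside a set of finite measure. Thus $|\Omega|<\infty$.

It follows that $v_y\le P_y*U$, which vanishes at infinity, and that $(v_y)_+\to U$ in $L^1$. Choose $\tau_y\downarrow0$ so slowly that the bounded sets $\Omega_y=\{v_y>\tau_y\}$ satisfy $|\Omega_y\triangle\Omega|\to0$. Put $U_y=(v_y-\tau_y)_+$.

*Step 3: rearrangement.* For nested sets $A\subset B$,
$$\pi^2\mathcal E(1_A,1_B)=\int_0^\infty\Big(|A|\sqrt{\pi/\tau}-\int_A\int_Be^{-\tau(x-x')^2}\Big)d\tau .$$
By the Riesz inequality, concentric intervals minimize this quantity, uniquely so when the minimum is finite.

The harmonic extension of $\Gamma$ is $\ln|1+\sqrt{1-z^2}|-\ln|z|$. Hence $\mathcal A\Gamma$ is the unit mass at $0$ on $(-1,1)$, and $\mathcal E(1_{(-a,a)},\Gamma)=1$ for $0<a\le1$. Let $g$ be a rearrangement of a dilate of $\Gamma$. Let $v\ge0$ be bounded, ordered in the same way as $g$, and zero where $g$ is zero. Decomposing both into level sets gives
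$$\mathcal E(v,g)\ge\operatorname{ess\,sup}v.\tag{22}$$
If $v\ne0$, equality forces $v$ and $g$ to be symmetric decreasing about a common point.

Define $g_y(x)=\Gamma(|\{v_y>v_y(x)\}|/|\Omega_y|)$ on $\Omega_y$, and $g_y=0$ elsewhere. This is a rearrangement of a dilate of $\Gamma$. Its level sets $A$ are level sets of $v_y$, and are finite unions of bounded intervals. By antisymmetry, $\int_A\mathcal Av_y=\mathcal E(v_y,1_A)\ge\mathcal E(U_y,1_A)$. Integrate over the levels and use (21) and (22). Since $P_y*(\bar m1_\Omega)-\bar m1_{\Omega_y}\to0$ in $L^2$,
$$t-o(1)\le\mathcal E(U_y,g_y)\le\int g_y(1-\bar m)+o(1).\tag{23}$$
On the other hand, (5) gives the identity
$$s\int g_y(1-\bar m)=I(\bar m)-\int D(\bar m,\rho e^{-sg_y}).\tag{24}$$
Hence $I(m)\ge I(\bar m)\ge st$.

*Step 4: equality.* Let $t=1$ and $I(m)=s$. Then $m=\bar m$, and (23) and (24) force $g_y\to g=s^{-1}\ln(\rho/m)$ in measure. So $g$ is a rearrangement of $\Gamma(2x/|\Omega|)$, supported on $\Omega$ and ordered as $U$. The value $I(m)=s$ gives $|\Omega|=2H$.

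By Fatou's lemma, $\mathcal E(U,g)\le1\le\operatorname{ess\,sup}U$, so equality holds in (22). Thus $U$ is symmetric decreasing about some $x_0$, and $m=m_*(\cdot-x_0)$.

The function $u-u_*(\cdot-x_0)$ is subharmonic and bounded above in the plane slit along $|x-x_0|\ge H$. Its upper boundary limits are nonpositive, except possibly at the two endpoints and at infinity. It is therefore nonpositive. Upper semicontinuity gives $u(x_0)\ge1$, so it vanishes identically.

In particular, $(u_*)_+$ is symmetric decreasing. Since $u_*$ is real analytic on $(0,H)$ and vanishes at $H$, we get $u_*(x)<1$ for $x\ne0$. Finally, $u(0)\ge1$ forces $x_0=0$. This proves the claim.

### 3) Conclusion

Let $\mathcal C_n$ be the closure of the set of measures $\nu_L$ arising from deployments with $L\ge n$ and $X\ge(t-1/n)L$ that satisfy $\mathcal R_1,\dots,\mathcal R_n$. By subharmonic compactness and the claim, $I\ge st$ on $\bigcap_n\mathcal C_n$. Since $I$ is good, $\inf_{\mathcal C_n}I$ increases to its infimum on the intersection. The large deviation upper bound and the bound on $\mathbb P_h(\mathcal R_n^c)$ give the upper bound in (a).

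For (b), take $t=1$ and $\mathcal N$ open, and add the condition $(\nu_L,u_L)\notin\mathcal N$ to the definition of $\mathcal C_n$. Now $I>s$ on the intersection, so $\inf_{\mathcal C_n}I>s$ for some $n$. Dividing by $T(h)=e^{-sL+o(L)}$ proves (b). By (b), the equality case of the claim occurs, which proves (c). ∎

## Appendix B. Proof of Lemma V.2

By the maximum principle, the bound $e^{1.02L}$ on $|z|\le3\theta L$ persists when $f$ is divided by one or two factors $\langle z-t_n\rangle$ with $|t_n|\le2\theta L$. There $w=e^{-4L}$. So the continuous part of $\eta$ on $[-3\theta L,3\theta L]$ contributes at most $e^{-L}$ for the multipliers used in parts (a) and (b).

*Part (a).* Suppose that $t<t'$ belong to $\{0\}\cup\{t_n\}$ and enclose no sensor. Put
$$\varphi=\frac{\langle z\rangle^2}{\langle z-t\rangle\langle z-t'\rangle},$$
so that $\varphi(0)=0$. Outside $[t,t']$ we have $\varphi\ge0$, and $\varphi\ge cd^2/L^2$ if also $|z|\ge d$. The set $[t,t']\cup(-d,d)$ carries no atom of $\eta$. Hence $\int\varphi\,d\eta>0$, contradicting (8).

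Next let $|\lambda|\le\theta L$ be a sensor with $f(\lambda)\ne0$. Since $|f(\lambda)|\le1$, (G1) gives
$$0.98L\le\ln\frac{|f(\lambda+i\theta_1L)|}{|f(\lambda)|}=\frac12\sum_n\ln\Big(1+\frac{\theta_1^2L^2}{(\lambda-t_n)^2}\Big).$$
We split the zeros by their distance from $\lambda$.

- Those beyond $\theta L$ contribute $O(\theta_1^2L)$, by the Jensen bound.
- Those between $L^{1/4}$ and $\theta L$ have bounded density, by (G3) and the interlacing just proved. They contribute $O(\theta_1L)$.
- There are $O(L^{1/4})$ others. All but the nearest two are at distance at least $d/2$, and together these contribute $O(\sqrt L)$.

Choose $\theta_1$ so that these contributions total less than $0.08L$. The nearest two zeros then contribute at least $0.9L$. So one of them, $t_\lambda$, satisfies $|t_\lambda-\lambda|\le e^{-0.4L}$. If $f(\lambda)=0$, put $t_\lambda=\lambda$.

*Part (b).* Apply (8) with $\varphi=\langle z\rangle/\langle z-t_\lambda\rangle$. At the other sensors, and outside $[-3\theta L,3\theta L]$, we have $|\varphi|\le CL/d$. Therefore $f(\lambda)^2\le CLd^{-2}|\lambda-t_\lambda|$. Summing over the sensors gives
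$$\eta([-\theta L,\theta L])\le e^{-0.3L}.\tag{25}$$

Now put $g=f\langle z-x'\rangle/\langle z-t_x\rangle$. By continuity we may assume $x'\ne t_x$, so that $g(x')=0$. The multiplier has modulus at most $1+C\delta$ outside $[-\theta L,\theta L]$, and at most $CL/d$ at the remaining sensors inside. By (25), $Q(g)\le1+C\delta$ for the new deployment. Since $g(0)=(1+o(1))f(0)\,x'/x$, we obtain (9).

*Part (c).* Let $t_n$ now range over one period, and put $e_n=f\langle z\rangle/\langle z-t_n\rangle$ and $q_n=Q(e_n)$. By (8), the functions $f,e_1,\dots,e_{N-1}$ form a $Q$-orthogonal basis of $\mathcal P$. Hence
$$|g(x)-g(0)F(x)|^2\le Q(g)\sum_ne_n(x)^2/q_n.\tag{26}$$

If $|t_n|\le\theta L/4$, then $e_n/f\ge1/2$ outside $[-\theta L,\theta L]$, while $\int(e_n/f)\,d\eta=0$. By (25) and the Cauchy–Schwarz inequality, $q_n\ge ce^{0.3L}$. By (G1), these terms contribute at most $e^{2X-L/5}$ to the sum in (26).

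Let $\sum'$ run over the other zeros, and put
$$p(z)={\sum}'\frac1{q_n\langle t_n\rangle\langle t_n-z\rangle},\qquad S=p(0).$$
Orthogonality gives $\int\langle z\rangle^2p^2\,d\eta=S$, and $|p|\le CS$ on $[-\delta_0L,\delta_0L]$. Apply (8) with $\varphi=\langle z+L\rangle p$, and split the integral at $|z|=\delta_0L$:
$$\langle L\rangle S\le C\sqrt S+CLSe^{-0.3L}.$$
Thus $S\le C/L^2$. For $|x|\le\delta_0L$, these zeros contribute at most $Cx^2f(x)^2S$ to the sum in (26). This proves (10). ∎

## References

[1] A. Nordio, C.-F. Chiasserini, E. Viterbo, "Performance of linear field reconstruction techniques with noise and uncertain sensor locations," arXiv:0707.0796.

[2] A. Nordio, C.-F. Chiasserini, E. Viterbo, "Bandlimited field reconstruction for wireless sensor networks," arXiv:0707.1954.

[3] Ø. Ryan, M. Debbah, "Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle," arXiv:0802.3570.

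[4] G. H. Tucci, P. A. Whiting, "Eigenvalue results for large scale random Vandermonde matrices with unit complex entries," arXiv:1010.0624; "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," arXiv:1202.3184.

[5] H. Xu, Y. Shen, "Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models," arXiv:2609.29286.

[6] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media*, Springer, 1998.

[7] J. Baik, T. Kriecherbauer, K. T.-R. McLaughlin, P. D. Miller, *Discrete Orthogonal Polynomials: Asymptotics and Applications*, Princeton, 2007.

[8] V. Ferone, B. Volzone, "Symmetrization for fractional elliptic problems: a direct approach," *Arch. Ration. Mech. Anal.* 239 (2021), 1733–1770.

[9] H. Widom, "Extremal polynomials associated with a system of curves in the complex plane," *Adv. Math.* 3 (1969), 127–232.

[10] B. Basrak, J. Segers, "Regularly varying multivariate time series," *Stochastic Process. Appl.* 119 (2009), 1055–1080.

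[11] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge, 2017.

[12] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[13] L. Hörmander, *Notions of Convexity*, Birkhäuser, 1994.

[14] E. H. Lieb, M. Loss, *Analysis*, 2nd ed., AMS, 2001.
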